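# The limit of consistent variable selection in high-dimensional multivariate linear regression with arbitrary covariance and non-normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the sample size $n$ needed to select the true explanatory variables in a multivariate linear regression model with any number $p$ of responses and an unknown, unrestricted error covariance matrix. For each coefficient vector and covariance matrix, we find the sample size required by the problems that are at least as favorable as that pair. One polynomial-time method without tuning parameters attains it for all pairs. The errors need only slightly more than four moments in each direction, and their components may be dependent. For $k$ candidate variables and coefficient vectors of length $\rho$ in general position, the boundary is $n\rho^2\asymp(\log k\sum_{i>m}\lambda_i^2)^{1/2}$ with $m\asymp n$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the error eigenvalues. Thus a number of leading eigenvalues proportional to $n$ have no effect, however large they are. The results cover fixed designs with $k$ between a power of $n$ and a small multiple of $n$. The displayed boundary also holds for $k\gg n$ under a normal design with known covariance.

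**Keywords:** Multivariate linear regression; Variable selection consistency; Strongly spiked eigenvalues; Non-normality; Oblique projection; Minimax lower bound

## 1 Introduction

Multivariate linear regression relates $p$ responses to $k$ explanatory variables through the model

$$Y=X\Theta+\mathcal E\Sigma^{1/2}.\tag{1}$$

Here $Y$ is $n\times p$, $X$ is $n\times k$, and $\Sigma$ is an unknown positive definite matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. The rows of $\mathcal E$ are independent copies of a vector $\varepsilon$ with mean zero and covariance $I_p$. Let $\theta_j$ be the $j$-th row of $\Theta$, written as a column. Variable selection is the problem of recovering $A=\{j:\theta_j\ne0\}$. We put $k_0=\#A$ and $\rho=\min_{j\in A}\|\theta_j\|$.

Selection criteria that invert the residual covariance matrix are well understood, but they require $p+k<n$ [2, 18]. For $p>n$, Oda [17] obtained consistent criteria with scalar and ridge-type weights. Sekino, Oda and Wakaki [20] proved that the group exponential (GEXP) penalized estimator is selection consistent for any ratio $p/n$. They assume $\operatorname{tr}\Sigma=O(p)$, which allows $\lambda_1$ to be of order $p$, and $n\rho^2/(pk)\to\infty$. Their data-driven tuning requires $\rho^2\gtrsim p$, and they leave $k>n$ for future work. For $\Sigma=I_p$, by comparison, the boundary is $n\rho^2\asymp\sqrt{p\log k}+\log k$; see [4] and the earlier work [12]. This raises the question of how much of the gap is really caused by large and unknown eigenvalues.

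The closest results concern a single test for a mean vector. The Euclidean statistic of [3] loses power under strong spikes, which can be estimated and removed when they are few and well separated [1]. Ridge-regularized tests are studied in [15] for bounded spectra and $p\asymp n$, and in [10] for kernel embeddings. Most recently, Wang [23] showed that nonnegative quadratic forms lose power under spikes, whereas a form with negative weights attains the known-covariance power. Negative regularization appears earlier in classification [5]. The positive results of [23] give exact limiting powers at a fixed level. They assume $o(\sqrt n)$ spikes, a shift orthogonal to them, and a normal or sub-Gaussian background with bounded spectrum.

We treat all spectra and all directions of the coefficient vectors. There are three contributions.

- We construct a selection method and prove its consistency under one explicit condition on each pair $(\theta_j,\Sigma)$. No restriction is placed on $p$ or on the eigenvalues, and the errors may be skewed and heavy-tailed (Theorem 1).
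- We show that this condition is necessary, up to constant factors in the sample size, already for normal errors (Theorem 2).
- We obtain the boundary in closed form for coefficient vectors in general position (Theorem 3). For the uniform correlation model simulated in [20], with $p\gg n$, it is $n\rho^2\asymp\sqrt{p\log k}$. Least squares with any common group penalty needs $n\rho^2\gtrsim p\log k$ there, even for orthogonal designs (Proposition 1).

Section 2 defines the method, section 3 states the theorems, and section 4 gives examples. All proofs are in the appendices.

## 2 Selection method with oblique projections

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, $M^+$ for the Moore–Penrose inverse, and $e_j$ for a coordinate vector. Throughout,

$$L=\log(nk),\qquad t(m)=\sum_{i>m}\lambda_i^2 .$$

### 2.1 Two designs

Take four disjoint blocks $(Y_b,X_b)$, $b=1,\dots,4$, of $N=\lfloor n/4\rfloor$ observations each.

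*Fixed design.* Each $X_b$ is nonrandom with full column rank. Let $P_b$ be the orthogonal projection onto its column space, and set

$$a_{bj}=X_b(X_b'X_b)^{-1}e_j,\qquad\Omega=\Sigma .$$

*Random design.* The rows of $X$ are independent $\mathcal N_k(0,\Phi)$ vectors, independent of $\mathcal E$. The positive definite matrix $\Phi$ is known, and $k$ may exceed $n$. Set $P_b=O$ and

$$x^\circ_{bj}=X_b\Phi^{-1}e_j/(\Phi^{-1})_{jj},\qquad a_{bj}=x^\circ_{bj}/\|x^\circ_{bj}\|^2,\qquad\Omega=\Sigma+\Theta'\Phi\Theta .$$

In both cases define

$$\hat\theta_{bj}=Y_b'a_{bj},\qquad S_b=N^{-1}Y_b'(I-P_b)Y_b .$$

The matrix $\Omega$ is used only in the analysis.

### 2.2 Selection algorithm

**Algorithm 1**

1. Draw an independent $N\times N$ standard normal matrix. For $r\in\{2,4,8,\dots\}$ with $r\le N$, let $\Gamma_r$ consist of its first $r$ rows. Let $\mathcal S_r$ be the row space of $\Gamma_r(I-P_1)Y_1$, and let $Q_r$ be an orthonormal basis matrix of $\mathcal S_r$.
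2. Compute $W_r=Q_r(Q_r'S_2Q_r)^+Q_r'$.
3. For each $j$, let $\mathcal U_j$ be the span of the vectors $W_r\hat\theta_{3j}$ and $(I-W_rS_2)\hat\theta_{3j}$ over all $r$.
4. With the convention $0/0=0$, return

$$\hat A=\{j:T_j>60L\},\qquad T_j=\sup_{u\in\mathcal U_j}\frac{(u'\hat\theta_{4j})^2}{\|a_{4j}\|^2\,u'S_4u}.$$

The last step is a Hotelling test in at most $3\log n$ dimensions, so only standard linear algebra is needed. Learning a direction on one part of a sample and testing it on another is the idea of projection tests [16].

The vector $W_r\hat\theta_{3j}$ is the estimated discriminant direction within $\mathcal S_r$. The vector $(I-W_rS_2)\hat\theta_{3j}$ minimizes the residual variance of block 2 over $\hat\theta_{3j}+\mathcal S_r$. This projection is oblique. After whitening, it becomes the two-sided sketch used for low-rank approximation in [6, 21], applied to $\Omega$, with the unobserved whitened data acting as the sketching matrices.

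## 3 Theoretical properties

All of $p,k,\Theta,\Sigma$ and the law of $\varepsilon$ may depend on $n$, and $n\to\infty$. Fix $q>4$ and $K\ge1$. The letters $c$ and $C$, with or without subscripts, denote positive constants depending only on $q$ and $K$. Those without subscripts may change from line to line.

### 3.1 Variable selection consistency

For a nonzero vector $a$, let $\ell(a)=\sum_i|a_i|^q/\|a\|^q$. We use condition (A) together with one of (B) and (C).

- **(A)** $E|v'\varepsilon|^q\le K^q$ for every unit vector $v$.
- **(B)** The design is fixed. For $b=3,4$, we have $\max_j\|a_{bj}\|^2\le K/n$ and $\sum_j\ell(a_{bj})\to0$.
- **(C)** The design is random, the diagonal elements of $\Phi$ and $\Phi^{-1}$ are at most $K$, $k_0\le n$, and $\log k\le n^\gamma$ for a fixed $\gamma<1-4/q$.

Condition (A) holds, for example, for independent components with bounded $q$-th moments and for standardized multivariate $t$ distributions with more than $q$ degrees of freedom. It is stronger than the moment conditions of [20]. The first part of (B) follows from a lower bound on the eigenvalues of $n^{-1}X_b'X_b$. The second is a Lyapunov condition; for a typical realization of a normal design its left side is $O(kn^{1-q/2})$.

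We now define the measure of signal strength. For $\kappa\ge0$ let

$$d(\kappa)=\operatorname{tr}\{\Omega^2(\Omega+\kappa I)^{-2}\},$$

and for $m>0$ let

$$\mathcal I_m(\theta,\Omega)=\sup_\Xi\frac{\theta'\Xi\theta}{\sqrt L\,\|\Xi\Omega\|+L}.\tag{2}$$

The supremum is over finite convex combinations $\Xi$ of matrices $(\Omega+\kappa I)^{-1}$ with $d(\kappa)\le m$. The ratio in (2) compares the signal in a quadratic form with weight $\Xi$ to the noise in that form under normality. Computing the form would require knowledge of $\Omega$. Our first theorem shows that Algorithm 1 matches the best such form without this knowledge (the proof is in Appendix 3).

**Theorem 1.** *There are constants $c_0\le1/4$ and $C_0$ with the following property. Suppose that (A) holds, and that either (B) holds with $k\le c_0n$ or (C) holds. If*

$$n\,\mathcal I_{c_0n}(\theta_j,\Omega)\ge C_0\quad\text{for all }j\in A,\tag{3}$$

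*then $P(\hat A=A)\to1$.*

The square in $d(\kappa)$ matters. The usual plug-in analysis approximates $\Omega+\kappa I$ within a constant factor by its sample version, which takes about $\operatorname{tr}\{\Omega(\Omega+\kappa I)^{-1}\}$ observations. That number can exceed $d(\kappa)$ by an arbitrarily large factor. We rely instead on the following lemma (the proof is in Appendix 2).

**Lemma 1.** *Suppose that (A) holds. There are constants $c_1,C_1$ such that the following is true for large $n$. Let $\kappa>0$ and $\eta\ne0$ be nonrandom, and assume $C_1\{d(\kappa)+L\}\le r\le c_1n$ and $\operatorname{rank}P_1\le c_1n$. Then, except with probability $e^{-2L}+Cn^{1-q/2}$,*

$$\|\Omega v\|\le C\kappa\min_{x\in\mathbb R}\|v-x\eta\|\quad\text{for all }v\perp\Omega^{1/2}\mathcal S_r .$$

Particular choices of $\kappa$ turn (3) into simple conditions (the proof is in Appendix 6).

**Corollary 1.** *Let $m=\lfloor c_0n/3\rfloor$. Under the design conditions of Theorem 1, each of the following implies the inequality in (3) for the variable $j$, when $C$ and $n$ are large.*

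1. *The design is fixed and $n\|\theta_j\|^2\ge C\{\sqrt{L\,t(0)}+L\lambda_1\}$.*
2. *$p>2m$ and $nb_j^2\ge C\sqrt{L\,t(m)}$, where $b_j$ is the distance from $\theta_j$ to the span of the first $2m$ eigenvectors of $\Sigma$. For the random design, assume $k_0\le m$ and add the other rows of $\Theta$ to this span.*
3. *The design is fixed, $\lambda_i\le K\lambda_p$ for all $i>m$, and $n\theta_j'\Sigma^{-1}\theta_j\ge C(\sqrt{pL}+L)$.*

When $L\asymp\log k$, part 3 is the rate for known $\Sigma$. It holds here for every $p/n$ and every direction of $\theta_j$, with a number of arbitrary spikes proportional to $n$.

### 3.2 Necessity

Say that $(\tilde\theta,\tilde\Sigma)$ is *at least as favorable* as $(\theta,\Sigma)$ if each ordered eigenvalue of $\tilde\Sigma$ is at most the corresponding eigenvalue of $\Sigma$, and

$$\tilde\theta'(\tilde\Sigma+\kappa I)^{-1}\tilde\theta\ge\theta'(\Sigma+\kappa I)^{-1}\theta\quad\text{for all }\kappa\ge0 .$$

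The noise is then no larger, while the Mahalanobis length, the Euclidean length and every ridge-type length of the signal are no smaller. It is immediate from (2) that $\mathcal I_m(\tilde\theta,\tilde\Sigma)\ge\mathcal I_m(\theta,\Sigma)$.

The lower bounds use the following condition.

- **(D)** The errors are normal and independent of $X$. With probability tending to one, all columns of $X$ have squared length at most $Kn$. Moreover, $\log n\le K\log k$ and $\log k=o(n)$.

**Theorem 2.** *Suppose that (D) holds. There is a constant $c$ such that, for large $n$, the following holds for every pair $(\theta,\Sigma)$ with $\theta\neq0$ and*

$$n\,\mathcal I_{37n}(\theta,\Sigma)\le c .$$

*For any selection rule $\tilde A$, there is a model (1) with a single nonzero row, whose row and covariance matrix are at least as favorable as $(\theta,\Sigma)$, in which $P(\tilde A=A)\le1/3$.*

The proof is in Appendices 4 and 5. To compare the two theorems, put

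$$n^*(\theta,\Sigma)=\inf\{m>0:\ m\,\mathcal I_m(\theta,\Sigma)\ge1\}.$$

Consider a fixed design covered by both theorems, and the class of models whose nonzero rows are all at least as favorable as $(\theta,\Sigma)$. Since $\mathcal I_m$ is nondecreasing in $m$, Algorithm 1 is consistent on this class when $n\ge Cn^*$, and no method is consistent on it when $n\le cn^*$.

### 3.3 Coefficient vectors in general position

The models in Theorem 2 are chosen to be difficult. The next theorem concerns typical coefficient vectors, generated as in the simulations of [20], and it keeps the eigenvalues fixed (the proof is in Appendix 6).

**Theorem 3.** *Let the nonzero rows of $\Theta$ be independent $\mathcal N_p(0,\rho_0^2I/p)$ vectors, independent of $X$ and $\mathcal E$, with $\rho_0>0$.*

(i) *Assume the error and design conditions of Theorem 1, and let $p\ge n$ and $k_0\le c_0n/3$. If*

$$n\rho_0^2\ge C\sqrt{L\;t(\lfloor c_0n/3\rfloor)},$$

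*then $P(\hat A=A)\to1$.*

(ii) *Assume (D) and $1\le k_0\le k/2$. If*

$$n\rho_0^2\le c\sqrt{L\;t(36n)},$$

*then, for large $n$ and any rule $\tilde A$, there are a set $A$ of size $k_0$ and a matrix $\Sigma$ with eigenvalues $\lambda_1,\dots,\lambda_p$ for which $P(\tilde A=A)\le1/3$. The rule may depend on $k_0$, $\rho_0$ and the eigenvalues.*

Thus a number of eigenvalues proportional to $n$ can be removed from the problem, and no method can remove a number of larger order.

## 4 Examples and comparison with penalized least squares

Table 1 lists the order of $n\rho^2$ in three conditions, for coefficient vectors in general position and $p/n\to\infty$. All three spectra satisfy $\operatorname{tr}\Sigma=O(p)$. The last column is both sufficient and necessary.

**Table 1: Required order of $n\rho^2$**

| Spectrum | Condition (B) of [20] | Euclidean condition, Corollary 1(1) | Boundary, Theorem 3 |
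|---|---|---|---|
| Uniform correlation | $\gg pk$ | $pL$ | $\sqrt{pL}$ |
| $h\le cn$ eigenvalues $p/h$, the rest $1$ | $\gg pk$ | $p\sqrt{L/h}+pL/h$ | $\sqrt{pL}$ |
| $\lambda_i=1+p\,i^{-\alpha}$, fixed $\alpha>1$ | $\gg pk$ | $pL$ | $\sqrt L(\sqrt p+p\,n^{1/2-\alpha})$ |

The loss in the first row cannot be repaired by a better penalty or by better tuning (the proof is in Appendix 7).

**Proposition 1.** *Let $X'X=nI$, let the errors be normal, and let $k\to\infty$ and $1\le k_0\le k/2$. Suppose that $\operatorname{tr}\Sigma\le K\lambda_1$ and $n\rho^2\le\lambda_1(\log k)/4$. Then, with probability tending to one, there is no function $f$ for which a global minimizer of*

$$(2n)^{-1}\|Y-X\Theta\|^2+\sum_jf(\|\theta_j\|)$$

*has support $A$.*

This includes the GEXP, group LASSO, group SCAD, group MCP and $\ell_0$ penalties, with any data-dependent tuning.

## 5 Conclusion

The sample size needed for consistent selection is governed by the quantity (2), whatever the number of responses and the covariance matrix. Its order is the same for normal errors and for the whole class (A), and one algorithm attains it.

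The results have three limitations. They identify orders rather than sharp constants, and we have not studied finite-sample performance. The bounds match only when $k$ grows at least as a power of $n$. Finally, for $k>n$ we assume a normal design with known covariance; general fixed designs with $k>n$ remain open.

## Appendix 1: Auxiliary inequalities

In all proofs $n$ is large. Besides symmetrization, contraction, the bounded difference inequality and the Vapnik–Chervonenkis (VC) bound [22], we use four published results.

**(F1)** [7, Theorem 4]. Let $\xi_i$ be independent centered elements of a separable Banach space, let $s>2$, and let $v$ be the supremum of $\sum_iEf(\xi_i)^2$ over linear functionals of norm at most one. For $x>0$,

$$P\Big(\Big\|\sum\xi_i\Big\|\ge2E\Big\|\sum\xi_i\Big\|+x\Big)\le e^{-x^2/(3v)}+C_sx^{-s}\sum E\|\xi_i\|^s .$$

**(F2)** [19]. For fixed vectors $v_1,\dots,v_N$ and independent random signs $\epsilon_i$,

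$$E\Big\|\sum\epsilon_iv_iv_i'\Big\|_{\rm op}\le C\sqrt{\log N}\,\max_i\|v_i\|\,\Big\|\sum v_iv_i'\Big\|_{\rm op}^{1/2}.$$

**(F3)** [8, 9]. Let $G$ be a standard normal matrix with $r$ rows. For a set $T$ of unit vectors with Gaussian width $w=E\sup_{y\in T}g'y$, we have $\inf_{y\in T}\|Gy\|\ge\sqrt{r-1}-w-x$ except with probability $e^{-x^2/2}$. For a fixed matrix $M$, except with probability $2e^{-x^2/2}$, all unit vectors $a$ satisfy

$$\big|\,\|MG'a\|-\|M\|\,\big|\le(\sqrt r+1+x)\|M\|_{\rm op}.$$

**(F4)** [14, Corollary 5.4]. If $f,g$ are polynomials of degree at most two in a normal vector, both with standard deviation at least $1/2$, the total variation distance between their laws is at most $C(E|f-g|)^{1/3}$, where $C$ is absolute. Rescaling gives, whenever $\operatorname{Var}f>0$,

$$d_{\rm TV}(f,g)\le C\{E(f-g)^2/\operatorname{Var}f\}^{1/6},$$

since this is trivial when the ratio exceeds $1/4$.

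**Lemma A.1.** *Let $Z$ have $N$ i.i.d. centered rows $z_i$ satisfying the moment bound in (A). Assume $\operatorname{Cov}z_i\preceq I$ in (i), and $\operatorname{Cov}z_i=I$ in (ii)–(v). Let $M$, $a$, $U$, $V$ and an orthogonal projection $P$ be fixed, and put $S=Z'(I-P)Z/N$.*

(i) *For $x\ge\|M\|$, we have $\|MZ'a\|\le\|a\|(2\|M\|+x)$ except with probability $\exp\{-x^2/(3\|M\|_{\rm op}^2)\}+C\ell(a)$.*

(ii) *$\|S^{1/2}M\|^2\le\|ZM\|^2/N\le2\|M\|^2$ except with probability $CN^{1-q/2}$.*

(iii) *$\|S^{1/2}M\|_{\rm op}^2\le2\|M\|_{\rm op}^2+CN^{2/q-1}(\log N)^5\|M\|^2$ except with probability $(\log N)^{-2}$.*

(iv) *If $U$ has $\nu\le3\log n$ orthonormal columns and $\operatorname{rank}P\le N/100$, then $U'SU\succeq I/2$ except with probability $CN^{1-q/2}(\log n)^{q/2}$.*

(v) *Let $\pi_0=1/(60K^4)$, and let $V$ be a subspace with $\dim V+\operatorname{rank}P\le cN$. Except with probability $e^{-cN}$, for all $w\in V$ and all $y$ in the range of $P$, at least $2\pi_0N$ coordinates of $Zw-y$ have absolute value at least $\|w\|/2$. In particular, $w'Sw\ge\pi_0\|w\|^2/2$ on $V$.*

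*Proof.* Minkowski's inequality gives $E\|Mz_i\|^q\le K^q\|M\|^q$. Part (i) is (F1) for $a_iMz_i$ with $s=q$. Part (ii) is (F1) for $\|M'z_i\|^2-\|M\|^2$ with $s=q/2$ and $x=N\|M\|^2/2$.

For (iii), put $\Delta=E\|M'Z'ZM-NM'M\|_{\rm op}$ and $m=N\|M\|_{\rm op}^2$. We have $E\max_i\|M'z_i\|^2\le K^2N^{2/q}\|M\|^2$. Symmetrization and (F2) therefore give $\Delta\le\sqrt{b(\Delta+m)}$ with $b=CN^{2/q}(\log N)\|M\|^2$. Hence $\Delta\le b+\sqrt{bm}$. By Markov's inequality, except with probability $(\log N)^{-2}$,

$$\|ZM\|_{\rm op}^2\le m+(\log N)^2\Delta\le2m+2b(\log N)^4 .$$

For (iv), apply (F1) in the Frobenius norm to $U'z_iz_i'U-I$, with $s=q/2$ and $x=N/8$. The sum has second moment at most $K^4\nu^2N$, so $U'Z'ZU\succeq(3N/4)I$ with the stated probability. Next, with $h=\operatorname{rank}P$, expansion of the square gives $E\|U'Z'PZU-hI\|^2\le C\nu^2h$. Thus $E\|PZU\|_{\rm op}\le\sqrt N/8$. Apply (F1) in the operator norm to $PZU=\sum_i(Pe_i)(U'z_i)'$, with $v\le1$, $s=q$ and $x=\sqrt N/4$. This yields $\|PZU\|_{\rm op}^2\le N/4$ with the stated probability.

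For (v), let $\|w\|=1$. For every real $y$, the variable $\xi=z_i'w-y$ satisfies $E\xi^2\ge1$ and $E\xi^4\le8K^4(E\xi^2)^2$. By the Paley–Zygmund inequality, $P(|\xi|\ge1/2)\ge4\pi_0$. Let $x_i$ be the rows of a basis matrix for the range of $P$. The sets $\{(z,x):|z'w-x'\beta|\ge1/2\}$, indexed by $w\in V$ and $\beta$, have VC dimension at most $C(\dim V+\operatorname{rank}P)$. Symmetrization, the VC bound and the bounded difference inequality apply to the independent points $(z_i,x_i)$. For small $c$, they show that all empirical frequencies are within $2\pi_0$ of their means, except with probability $e^{-cN}$. This is the small-ball argument of [13], with shifts added. □

For both designs, write $(I-P_b)Y_b=(I-P_b)Z_b\Omega^{1/2}$. Here $Z_b$ is the error block in the fixed design, and $Z_b=Y_b\Omega^{-1/2}$ in the random design. Its rows are i.i.d. with covariance $I$, and they satisfy (A) with $K+\sqrt q$ in place of $K$. We use Lemma A.1 with this larger constant.

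## Appendix 2: Proof of Lemma 1

Write $Z=Z_1$, $P=P_1$ and $d=d(\kappa)$. Split $\Omega=\Omega_1+\Omega_2$ into the spectral parts with eigenvalues greater than $\kappa$ and at most $\kappa$. Then

$$\operatorname{rank}\Omega_1\le4d,\qquad\|\Omega_2\|^2\le4\kappa^2d .$$

Let $V$ be the span of $\Omega\eta$ and the range of $\Omega_1$. Take $C_1\ge4$, and take $c_1$ so small that Lemma A.1(v) applies to subspaces of dimension at most $c_1n$. We work on its event for $V$.

Put $\tau=18/\pi_0$ and

$$J=\sup_{\|v\|\le1}\sum_{i=1}^N\min\{|z_i'\Omega_2v|/(\tau\kappa),1\}.$$

Symmetrization and contraction give

$$EJ\le(N\kappa+4\sqrt N\|\Omega_2\|)/(\tau\kappa)\le\pi_0N/2 .$$

By the bounded difference inequality, $J\le\pi_0N$ except with probability $e^{-cN}$. On this event, consider

$$T=\{w+\Omega_2v:\ w\in V,\ \|w\|=1,\ \|v\|\le(4\tau\kappa)^{-1}\}.$$

For $u=w+\Omega_2v\in T$, at least $2\pi_0N$ coordinates of $Zw-PZu$ have absolute value at least $1/2$. At most $\pi_0N$ coordinates of $Z\Omega_2v$ have absolute value at least $1/4$. Therefore

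$$\|(I-P)Zu\|\ge\sqrt{\pi_0N}/4 .$$

Let $\Pi_V$ be the orthogonal projection onto $V$. By Lemma A.1(ii), except with probability $CN^{1-q/2}$, the normalized vectors $(I-P)Zu/\|(I-P)Zu\|$, $u\in T$, form a set of Gaussian width at most

$$\frac4{\sqrt{\pi_0N}}\Big(\|Z\Pi_V\|+\frac{\|Z\Omega_2\|}{4\tau\kappa}\Big)\le C\sqrt{d+1}.$$

Apply (F3) conditionally on $Z$ with $x=2\sqrt L$. For large $C_1$, the kernel of $\Gamma_r(I-P)Z$ is disjoint from $T$ except with probability $e^{-2L}$.

Now $v\perp\Omega^{1/2}\mathcal S_r$ means precisely that $\Omega v$ lies in this kernel. Write $v=v_0+x\eta$ for any real $x$. Then $\Omega v=w+\Omega_2v_0$ with $w\in V$. If $\|w\|>4\tau\kappa\|v_0\|$, then $\Omega v/\|w\|\in T$, which is impossible. Hence $\|\Omega v\|\le(4\tau+1)\kappa\|v_0\|$. □

## Appendix 3: Proof of Theorem 1

Fix $j$. Put $\eta=\Omega^{-1/2}\theta_j$ and $\tilde S_b=Z_b'(I-P_b)Z_b/N$, and write $\Omega^{-1/2}\hat\theta_{bj}=\eta+\xi_b$.

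In the fixed design, $\xi_b=Z_b'a_{bj}$. In the random design, $\xi_b=(Z_b-x^\circ_{bj}\eta')'a_{bj}$. The vector $x^\circ_{bj}$ is the population residual of the $j$-th column on the other columns. It is therefore independent of $Z_b-x^\circ_{bj}\eta'$, whose rows satisfy the assumptions of Lemma A.1(i). In this design $E\ell(a_{bj})\le CN^{1-q/2}$, and $\|a_{bj}\|^2\le C/n$ except with probability $e^{-cN}$.

Thus, in both designs, for $b=3,4$ and a matrix $M$ independent of block $b$,

$$\|M\xi_b\|\le3\|a_{bj}\|\,(\|M\|+\sqrt L\|M\|_{\rm op})\tag{4}$$

except with probability $e^{-4L/3}+CE\ell(a_{bj})$.

**Step 1: variables outside $A$.** Here $\eta=0$. The space $\mathcal U_j$ is independent of block 4 and has dimension at most $3\log n\le3L$.

For the fixed design, let $U$ be an orthonormal basis matrix of $\Omega^{1/2}\mathcal U_j$. Lemma A.1(i) with $x=2\sqrt L$ and Lemma A.1(iv) give

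$$T_j\le2\|U'\xi_4\|^2/\|a_{4j}\|^2\le2(2\sqrt3+2)^2L<60L .$$

The exceptional probabilities sum to $o(1)$ over $j$, by (B), $k\le n$ and $q>4$.

For the random design, $x^\circ_{4j}$ is independent of $Y_4$ and $\mathcal U_j$. The ratio $T_j/N$ is the squared cosine of the angle between $x^\circ_{4j}$ and $Y_4\mathcal U_j$. Chi-square tail bounds give $P(T_j>60L)\le e^{-2L}+e^{-N/16}$, which also sums to $o(1)$.

**Step 2: choice of scales for $j\in A$.** By (3) and continuity, there are finitely many $\kappa_l>0$ with $d(\kappa_l)\le c_0n$, and weights $\alpha_l>0$ summing to one, such that

$$n\,\eta'F\eta\ge\tfrac12C_0\sqrt L\,\sigma,\tag{5}$$

where

$$D_l=\Omega(\Omega+\kappa_lI)^{-1},\qquad F=\sum_l\alpha_lD_l,\qquad\sigma=\|F\|+\sqrt L .$$

Let $r_l$ be the least power of two that is at least $C_1\{d(\kappa_l)+L\}$. For small $c_0$ we have $r_l\le c_1n$. The matrices $D_l$ commute and are ordered, so $\min\{d(\kappa_l),d(\kappa_{l'})\}\le\operatorname{tr}(D_lD_{l'})$. Consequently,

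$$\sum_{l,l'}\alpha_l\alpha_{l'}\min(r_l,r_{l'})\le C\sigma^2,\qquad\sum_l\alpha_lr_l\le C\sqrt N\sigma .\tag{6}$$

The second bound follows from the first because $r_lr_{l'}\le N\min(r_l,r_{l'})$.

**Step 3: block 1.** Let $\Pi_l$ be the orthogonal projection onto $\Omega^{1/2}\mathcal S_{r_l}$, and put

$$R_l=\kappa_l^{-1}(I-\Pi_l)\Omega,\qquad h_l=\|\Pi_l\eta\| .$$

For each distinct value of $r_l$, apply Lemma 1 with the smallest corresponding $\kappa_l$. Since $\|(I-\Pi_l)\eta-\eta\|=h_l$, we obtain, for all $l$,

$$\|R_l\|_{\rm op}\le C,\qquad\|R_l'\eta\|\le Ch_l,\qquad\|D_l\eta\|\le h_l+\|R_l'\eta\|\le Ch_l .\tag{7}$$

The identity $\Omega=(\Omega+\kappa_lI)D_l$ gives $R_l=(R_l+I-\Pi_l)D_l$. Together with (7), this implies

$$\|R_lv\|\le C\|D_lv\|\ \text{ for all }v,\qquad\eta'R_l\eta\ge\eta'D_l\eta-Ch_l^2 .\tag{8}$$

In particular, $\|R_l\|^2\le Cr_l$ and $\|R_l\eta\|\le Ch_l$.

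Let $v_1,\dots,v_p$ be orthonormal eigenvectors of $\Omega$, with $D_lv_i=D_{li}v_i$ and $Fv_i=F_iv_i$. Let $M_*$ be the matrix with columns $(F_i\alpha_l/D_{li})^{1/2}R_lv_i$, indexed by $(i,l)$. By (8),

$$\|M_*\|^2\le C\sum_iF_i\sum_l\alpha_lD_{li}=C\|F\|^2 .\tag{9}$$

**Step 4: block 2.** Condition on block 1 and the matrices $\Gamma_r$, and write $S=\tilde S_2$. By Lemma A.1(v), the form $S$ is bounded below by $c$ on $\Omega^{1/2}\mathcal S_r$ for all $r\le c_1n$. If $U_l$ is an orthonormal basis matrix of the range of $\Pi_l$, then

$$H_l:=\Omega^{1/2}W_{r_l}\Omega^{1/2}=U_l(U_l'SU_l)^{-1}U_l' .$$

Hence $O\preceq H_l\preceq C\Pi_l$, $H_lSH_l=H_l$ and $H_lS\Pi_l=\Pi_l$.

Under either design, $N^{2/q-1}(\log N)^5\le(NL)^{-1/2}$ for large $n$. Lemma A.1(iii) therefore gives

$$\|S^{1/2}R_l\|_{\rm op}\le Cg_l,\qquad g_l^2=1+r_l/\sqrt{NL}.\tag{10}$$

By (6), $\sum_l\alpha_lg_l^2\le C\sigma/\sqrt L$. The matrix $\kappa_lR_l$ depends only on $r_l$. Thus the events from Lemma A.1(iii) and (v) are common to all $j$, and their total exceptional probability is $O(1/\log N)$.

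We also apply Lemma A.1(ii) to $\Pi_l\eta$, $R_l\eta$ and $M_*$. Up to scalar factors, these are $O(\log n)$ matrices. Put

$$G_l=(I-H_lS)R_l=\kappa_l^{-1}(I-H_lS)\Omega .$$

The Cauchy–Schwarz inequality gives

$$h_l^4\le(\eta'H_l\eta)\,\|S^{1/2}\Pi_l\eta\|^2,\qquad|\eta'H_lSR_l\eta|\le(\eta'H_l\eta)^{1/2}\|S^{1/2}R_l\eta\|\le Ch_l^2 .$$

With (8), it follows that

$$\eta'H_l\eta\ge h_l^2/2,\qquad\eta'G_l\eta\ge\eta'D_l\eta-C_2h_l^2 .$$

So any signal lost by the oblique direction is recovered by the discriminant direction. Define

$$B=\sum_l\alpha_l\{G_l+2(C_2+1)H_l\},\qquad s=\eta'F\eta+\sum_l\alpha_lh_l^2 .$$

Then $\eta'B\eta\ge s$. We next bound the norms of $B$, using $\|H_l\eta\|\le Ch_l$ and

$$\|G_lv\|\le\|R_lv\|+C\|S^{1/2}R_lv\|,\qquad\|G_l'\eta\|\le\|R_l'\eta\|+Ch_l\|S^{1/2}R_l\|_{\rm op}.$$

From (7), (8), (10) and the Cauchy–Schwarz inequality,

$$\|B\eta\|^2\le Cs,\qquad\|B'\eta\|^2\le C\Big(\sum_l\alpha_lh_lg_l\Big)^2\le\frac{Cs\sigma}{\sqrt L},\qquad\|B\|_{\rm op}\le C\sum_l\alpha_lg_l\le\frac{C\sigma}{\sqrt L}.\tag{11}$$

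For the Frobenius norm, $\operatorname{tr}(H_lH_{l'})\le C\min(r_l,r_{l'})$, so (6) gives $\|\sum_l\alpha_lH_l\|\le C\sigma$. By (9),

$$\Big\|\sum_l\alpha_lG_l\Big\|^2\le\sum_iF_i\sum_l\frac{\alpha_l\|G_lv_i\|^2}{D_{li}}\le C(\|M_*\|^2+\|S^{1/2}M_*\|^2)\le C\|F\|^2 .$$

Hence $\|B\|\le C\sigma$.

**Step 5: blocks 3 and 4.** We have

$$\Omega^{1/2}W_{r_l}\hat\theta_{3j}=H_l(\eta+\xi_3),\qquad\Omega^{1/2}(I-W_{r_l}S_2)\hat\theta_{3j}=\kappa_lG_l(\eta+\xi_3).$$

So $w=B(\eta+\xi_3)$ belongs to $\Omega^{1/2}\mathcal U_j$. By (4), (5) and (11),

$$|\eta'B\xi_3|\le C(s\sigma\sqrt L/n)^{1/2}\le Cs/\sqrt{C_0},\qquad\|B\xi_3\|\le C\sigma/\sqrt n .$$

None of the constants $C$ here depends on $C_0$. For large $C_0$, we get $\eta'w\ge s/2$ and

$$\frac{n(\eta'w)^2}{\|w\|^2}\ge c\min\Big\{ns,\frac{n^2s^2}{\sigma^2}\Big\}\ge cC_0L .$$

Since $w$ is independent of block 4, (4) and Lemma A.1(ii) give

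$$|w'\xi_4|\le6\sqrt L\,\|a_{4j}\|\,\|w\|,\qquad w'\tilde S_4w\le2\|w\|^2 .$$

Taking $u=\Omega^{-1/2}w$ in the definition of $T_j$ yields $T_j^{1/2}\ge(c\sqrt{C_0}-C)\sqrt L$. This exceeds $\sqrt{60L}$ for large $C_0$.

The exceptional probabilities that depend on $j\in A$ sum to at most

$$Ck_0(\log n)(e^{-4L/3}+n^{1-q/2})+C\sum_{j\in A}\sum_{b=3,4}E\ell(a_{bj})=o(1).$$

Together with Step 1, this proves the theorem. □

## Appendix 4: A lower bound for unknown eigenvectors

Let $\Lambda$ be a positive diagonal $p\times p$ matrix. If $p>36n$, define $\kappa_*$ by

$$\sum_i\min(\Lambda_{ii},\kappa_*)^2=36n\kappa_*^2 .\tag{12}$$

A solution exists by continuity, and it exceeds $\min_i\Lambda_{ii}$. Consider $\mu=\Lambda^{1/2}\chi+\psi$, where $\chi$ and $\psi$ are independent and satisfy the following.

- The coordinates of $\chi$ are independent and centered, with variances $\omega_i$. Each is normal or takes the two values $\pm\sqrt{\omega_i}$.
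- $\psi\sim\mathcal N_p(0,\Psi)$, where $\Psi$ is diagonal and supported on $\{i:\Lambda_{ii}\le\kappa_*\}$, with $\operatorname{tr}\Psi\le\delta$ and $\|\Psi\|_{\rm op}\le\delta/n$.

Put

$$\mathcal K=\sum_i\min(\omega_i,\omega_i^2)+\delta^2/(n\kappa_*^2).$$

If $p\le36n$, set $\psi=0$ and omit the last term.

**Lemma A.2.** *Assume (D) and $\mathcal K\le(\log k)/20$. Independently draw a uniform orthogonal matrix $U$ and a uniform index $j$ from a set of at least $k/2$ indices. Let $\Sigma=U'\Lambda U$, let $\theta_j=U'\mu/\sqrt{Kn}$, and let all other rows vanish. Then, for large $n$, every rule identifies $j$ with probability at most $1/4$.*

The random-sign part of this prior is classical [11]. The main task is to replace $\psi$ by another signal that has almost the same effect on $YY'$, but is hard to detect even when $\Sigma$ is known.

*Proof.* Condition on an $X$ satisfying the column bound in (D). Let $\mathbb P_j$ be the law of $Y$ given $j$, and $\mathbb P_0$ its law when $\Theta=O$. We construct laws $\mathbb Q_j$ such that, uniformly in $j$ and $X$,

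$$d_{\rm TV}(\mathbb P_j,\mathbb Q_j)\to0,\qquad{\rm KL}(\mathbb Q_j\,\|\,\mathbb P_0)\le4\mathcal K .\tag{13}$$

Fano's inequality then bounds the success probability by $(4\mathcal K+\log2)/\log(k/2)+o(1)\le1/5+o(1)$.

*Reduction.* The law $\mathbb P_0$ is invariant under orthogonal transformations of the rows. We may thus assume that the $j$-th column of $X$ is a multiple of $e_1$. After multiplying $\mu$ by a factor of at most one, which preserves the assumptions, the first row of $YU'$ is

$$y=\Lambda^{1/2}(z+\chi)+\psi .$$

The other rows form $Z\Lambda^{1/2}$, and $z$ and $Z$ are standard normal. Since $U$ is uniform, the conditional law of $Y$ given $YY'$ does not depend on the law of $(y,Z)$. Moreover, $YY'$ is a function of

$$\big(Z,\ Z\Lambda^{1/2}y,\ \|y\|^2\big).\tag{14}$$

We obtain $\mathbb Q_j$ by replacing $y$ with

$$y^*=\Lambda^{1/2}(z+\chi+\beta+\gamma),$$

where $\beta$ and $\gamma$ are constructed next. If $p\le36n$, take $\beta=\gamma=0$; then only the divergence bound below is needed.

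*Construction.* Write $\kappa=\kappa_*$, $\bar\Lambda=\min(\Lambda,\kappa)$ and $\varrho=\delta/(n\kappa)$. Note that $\varrho^2\le\mathcal K/n\to0$. By (F3) with $x=\sqrt n-1$ and Chebyshev's inequality, with probability tending to one,

$$M:=Z\bar\Lambda^2Z'\succeq9n\kappa^2I,\qquad\|Z\Lambda\Psi Z'\|_{\rm op}\le9\kappa\delta,\qquad\operatorname{tr}(Z\Lambda\Psi Z')\le9n\kappa\operatorname{tr}\Psi .$$

Off this event, set $y^*=\Lambda^{1/2}z$. This contributes $o(1)$ to the total variation and nothing to the divergence. From now on, condition on a $Z$ in the event. Define

$$\bar\beta=\bar\Lambda Z'M^{-1}Z\Lambda^{1/2}\psi,\qquad\beta=\Lambda^{-1}\bar\Lambda\bar\beta .$$

Then $Z\Lambda\beta=Z\Lambda^{1/2}\psi$. The matrix $\operatorname{Cov}\bar\beta$ has the same nonzero eigenvalues as $M^{-1/2}Z\Lambda\Psi Z'M^{-1/2}$. Its operator norm is thus at most $\varrho$, and its trace is at most $\operatorname{tr}\Psi/\kappa$. Since $\Lambda^{-1}\bar\Lambda\preceq I$ and $\Lambda^{-1}\bar\Lambda^2\preceq\kappa I$,

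$$\|\operatorname{Cov}\beta\|^2\le n\varrho^2,\qquad\delta_1:=\operatorname{tr}\Psi-E\beta'\Lambda\beta\in[0,\delta].$$

Let $\Pi$ be the orthogonal projection onto the kernel of $Z\Lambda$. Put $B=\Pi\Lambda\Pi$ and $\bar B=\min(B,\kappa)$, the minimum being applied to eigenvalues. Interlacing and (12) give $\|\bar B\|^2\ge35n\kappa^2$. Independently of $(z,\chi,\psi)$, draw

$$\gamma\sim\mathcal N_p\big(0,\ \delta_1\|\bar B\|^{-2}\bar B^2B^+\big).$$

Then $\Pi\gamma=\gamma$, $E\gamma'\Lambda\gamma=\delta_1$, $\|\operatorname{Cov}\gamma\|_{\rm op}\le\varrho$ and $\|\operatorname{Cov}\gamma\|^2\le n\varrho^2$. In particular, $Z\Lambda^{1/2}y^*=Z\Lambda^{1/2}y$.

*Divergence.* Split $z$ into two independent $\mathcal N_p(0,I/2)$ vectors. Adding $\chi$ to the first costs a divergence of at most $\sum_i\min(\omega_i,2\omega_i^2)$. Here the bound $\omega_i$ follows from convexity. The bound $2\omega_i^2$ follows from the explicit formula for a normal coordinate, and from the chi-square bound $\log\cosh(2\omega_i)$ for a two-point coordinate. Adding the normal vector $\beta+\gamma$ to the second costs at most $\|\operatorname{Cov}(\beta+\gamma)\|^2\le4n\varrho^2$. The data processing inequality gives the second part of (13).

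*Total variation.* Only the last entry of (14) changes. With $v=\Lambda\beta-\Lambda^{1/2}\psi$,

$$\|y^*\|^2-\|y\|^2=2\gamma'\Lambda^{1/2}y+2v'(z+\chi+\gamma)+(\beta'\Lambda\beta+\gamma'\Lambda\gamma-\|\psi\|^2).\tag{15}$$

The last bracket has mean zero, and each of its three terms has variance at most $2\delta^2/n$. The vector $v$ is independent of $z+\chi+\gamma$, and $\operatorname{Cov}v$ has trace at most $4\kappa\delta$ and operator norm at most $4\kappa\delta/n$. Separating the indices with $\omega_i\le1$ from the others, we get

$$E\{v'(z+\chi+\gamma)\}^2\le4\kappa\delta\,(2+\varrho+\mathcal K/n).$$

The last two terms of (15) therefore have second moment at most $C\varrho\,n\kappa^2$.

Now condition further on $\mathcal G=\sigma\{\chi,\psi,(I-\Pi)z\}$. This fixes $Z\Lambda^{1/2}y$, and both $\|y\|^2$ and $\|y^*\|^2$ become quadratic polynomials in the normal vector $(\Pi z,\gamma)$. With $\bar y=E[y\mid\mathcal G]$,

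$$\mathcal V:=\operatorname{Var}(\|y\|^2\mid\mathcal G)=2\|B\|^2+4\|\Pi\Lambda^{1/2}\bar y\|^2\ge70n\kappa^2 .$$

Also,

$$E[(\gamma'\Lambda^{1/2}y)^2\mid\mathcal G]\le\varrho\,(\|B\|^2+\|\Pi\Lambda^{1/2}\bar y\|^2)\le\varrho\mathcal V .$$

Hence $E[(\|y^*\|^2-\|y\|^2)^2/\mathcal V]\le C\varrho$. Applying (F4) conditionally and then Jensen's inequality bounds the total variation by $C\varrho^{1/6}\to0$. This proves (13). □

## Appendix 5: Proof of Theorem 2

Assume $n\mathcal I_{37n}(\theta,\Sigma)\le\epsilon$, where $\epsilon\le1$ will be chosen small. Put $\Delta(\kappa)=\theta'(\Sigma+\kappa I)^{-1}\theta$, and let $D_\kappa\in\mathbb R^p$ have coordinates $\lambda_i/(\lambda_i+\kappa)$.

If $p>36n$, let $J=\{p-n+1,\dots,p\}$. Obtain $\Lambda$ from $\operatorname{diag}(\lambda_i)$ by replacing the entries in $J$ with $\lambda_p$, and define $\kappa_*$ by (12). Then $9n\le\|D_{\kappa_*}\|^2\le37n$. If $p\le36n$, put $J=\emptyset$, $\Lambda=\operatorname{diag}(\lambda_i)$ and $\kappa_*=0$. In both cases, every $\kappa\ge\kappa_*$ is admissible in the definition of $\mathcal I_{37n}$.

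Let $\bar\kappa=\max(\kappa_*,\lambda_1)$ and

$$\mathcal W=\{u+2Le_1:\ u\in[0,\infty)^p,\ \|u\|\le2\sqrt L\}.$$

If $F$ is a convex combination of vectors $D_\kappa$ with $\kappa\in[\kappa_*,\bar\kappa]$, then

$$\max_{\omega\in\mathcal W}\omega'F=2\sqrt L\|F\|+2LF_1\ge\sqrt L\|F\|+L .$$

Indeed, either $F_1\ge1/2$, or $F=D_{\kappa_*}$ and $\|F\|^2\ge9n\ge L$. By assumption, the same convex combination of the numbers $n\Delta(\kappa)$ is at most $\epsilon(\sqrt L\|F\|+L)$. The minimax theorem for finite sets of $\kappa$, followed by compactness of $\mathcal W$, gives $\omega^0\in\mathcal W$ such that

$$\epsilon\,D_\kappa'\omega^0\ge n\Delta(\kappa)\qquad(\kappa_*\le\kappa\le\bar\kappa).$$

For $\kappa>\bar\kappa$, we have $\kappa\Delta(\kappa)\le2\bar\kappa\Delta(\bar\kappa)$, and $\kappa D_\kappa\ge\bar\kappa D_{\bar\kappa}$ coordinatewise. So the inequality holds for all $\kappa\ge\kappa_*$ with $2\epsilon$ in place of $\epsilon$. It persists if the mass of $\omega^0$ at each $i\in J$ is moved to $i-n$. Let $\omega$ be $2K\epsilon$ times the resulting vector.

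In Lemma A.2, take $\chi_i=\pm\sqrt{\omega_i}$. When $J\ne\emptyset$, take $\Psi_{ii}=\delta/n$ on $J$ and zero elsewhere, with

$$\delta=4Kn\kappa_*\Delta(\kappa_*)\le4K\epsilon\kappa_*(\sqrt{37nL}+L).$$

Bounding the first summand of $\mathcal K$ by $\omega_1$ and the others by $\omega_i^2$ gives $\mathcal K\le C\epsilon L$. By (D), this is at most $(\log k)/20$ for small $\epsilon$.

The pair $(\tilde\theta,\tilde\Sigma)$ drawn in Lemma A.2 satisfies

$$\tilde\theta'(\tilde\Sigma+\kappa I)^{-1}\tilde\theta=\frac1{Kn}\Big(D_\kappa'\omega+\frac{\|\psi\|^2}{\lambda_p+\kappa}\Big).$$

For $\kappa\ge\kappa_*$, the first term alone contributes at least $\Delta(\kappa)$. When $J\neq\emptyset$, we have $\|\psi\|^2\ge\delta/2$ with probability tending to one. For $\kappa<\kappa_*$, the second term then contributes at least

$$\frac{2\kappa_*}{\lambda_p+\kappa}\Delta(\kappa_*)\ge\frac{\lambda_p+\kappa_*}{\lambda_p+\kappa}\Delta(\kappa_*)\ge\Delta(\kappa).$$

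Thus, with probability tending to one, the drawn pair is at least as favorable as $(\theta,\Sigma)$. The average success probability is at most $1/4$, so it is at most $1/3$ for some such pair and some $j$. □

## Appendix 6: Proofs of Corollary 1 and Theorem 3

*Corollary 1.* We take a single $\kappa$ in (2) and write $\Delta=\theta_j'(\Omega+\kappa I)^{-1}\theta_j$.

For part 1, let $\kappa=\max\{\lambda_1,\sqrt{t(0)/L}\}$. Then $d(\kappa)\le L$ and $\Delta\ge\|\theta_j\|^2/(2\kappa)$, which gives the claim.

For part 2, let $\kappa^2=t(m)/m$. Then $\lambda_{2m}\le\kappa$, and $d(\kappa)\le2m$ for the fixed design. For the random design, $\Omega-\Sigma$ has rank at most $m$, so $d(\kappa)\le3m$ by interlacing. Let $v$ be the unit vector along the component of $\theta_j$ orthogonal to the span in the statement. In both designs,

$$\Delta\ge\frac{(v'\theta_j)^2}{v'(\Omega+\kappa I)v}\ge\frac{b_j^2}{2\kappa+Kb_j^2}\ge\min\Big(\frac{b_j^2}{4\kappa},\frac1{2K}\Big).$$

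Since $L=o(n)$, it follows that $n\Delta\ge C_0(\sqrt{3mL}+L)$.

For part 3, take $\kappa=0$ if $p\le3m$. Otherwise take $\kappa$ as in part 2. Then $\lambda_p\le\kappa\le K\lambda_p\sqrt{p/m}$ and $\Delta\ge\lambda_p\theta_j'\Sigma^{-1}\theta_j/(2\kappa)$, which gives the claim. □

*Theorem 3.* For (i), conditionally on the other rows, $pb_j^2/\rho_0^2$ is chi-square with at least $p-3m\ge3p/4$ degrees of freedom. Hence $\min_{j\in A}b_j^2\ge\rho_0^2/2$ with probability tending to one. The probability bounds in Appendix 3 are uniform in $\Theta$, so Corollary 1(2) and Theorem 1 apply conditionally on $\Theta$.

For (ii), the hypothesis forces $p>36n$. Take $\Lambda=\operatorname{diag}(\lambda_i)$. By (12), at most $36n$ eigenvalues exceed $\kappa_*$, and hence $t(36n)\le36n\kappa_*^2$. Put $\delta=Kn\rho_0^2$. A vector $\mu\sim\mathcal N_p(0,\delta I/p)$ has the form required in Lemma A.2: take $\omega_i=\delta/(p\lambda_i)$ when $\lambda_i>\kappa_*$, and let $\psi$ consist of the remaining coordinates. Then

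$$\mathcal K\le\frac{36n\delta^2}{p^2\kappa_*^2}+\frac{\delta^2}{n\kappa_*^2}\le\frac{72\delta^2}{t(36n)}\le72K^2c^2L .$$

This is at most $(\log k)/20$ for small $c$. The row $U'\mu/\sqrt{Kn}$ has law $\mathcal N_p(0,\rho_0^2I/p)$ and is independent of $U$. Fix the positions of the other $k_0-1$ nonzero rows, reveal their values, and subtract their contribution from $Y$. Lemma A.2 bounds the average success probability by $1/4$, and the claim follows. □

## Appendix 7: Proof of Proposition 1

Let $\hat\theta_j$ be the rows of the least squares estimator. Up to a constant, the objective function is

$$\sum_j\{\|\hat\theta_j-\theta_j\|^2/2+f(\|\theta_j\|)\}.$$

Suppose that a candidate has $\theta_j\ne0$ and $\theta_l=0$, while $\|\hat\theta_l\|>\|\hat\theta_j\|$. Replacing $(\theta_j,\theta_l)$ with $(0,\|\theta_j\|\hat\theta_l/\|\hat\theta_l\|)$ strictly lowers the objective. A minimizer with support $A$ therefore requires

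$$\min_{j\in A}\|\hat\theta_j\|\ge\max_{l\notin A}\|\hat\theta_l\| .$$

For the shortest nonzero row, $n\|\hat\theta_j\|^2\le2n\rho^2+O_p(\operatorname{tr}\Sigma)\le\{1/2+o_p(1)\}\lambda_1\log k$. The components of $\sqrt n\hat\theta_l$, $l\notin A$, along the first eigenvector are at least $k/2$ independent $\mathcal N(0,\lambda_1)$ variables. So $\max_{l\notin A}n\|\hat\theta_l\|^2\ge\lambda_1\log k$ with probability tending to one, and the required inequality fails. □

## References

[1] Aoshima, M. and Yata, K. (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. *Statist. Sinica*, **28**, 43–62.

[2] Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. KOO approach for scalable variable selection problem in large-dimensional regression. *Statist. Sinica*, doi:10.5705/ss.202023.0153.

[3] Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica*, **6**, 311–329.

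[4] Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. *Ann. Statist.*, **51**, 312–333.

[5] Chang, W., Ahn, J. and Jung, S. (2021). Double data piling leads to perfect classification. *Electron. J. Stat.*, **15**, 6382–6428.

[6] Clarkson, K. L. and Woodruff, D. P. (2009). Numerical linear algebra in the streaming model. *Proc. 41st ACM Symposium on Theory of Computing*, 205–214.

[7] Einmahl, U. and Li, D. (2008). Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc.*, **360**, 6677–6693. Numbering as in arXiv:math/0608687.

[8] Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.*, **50**, 265–289.

[9] Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.*, **1317**, 84–106.

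[10] Hagrass, O., Sriperumbudur, B. K. and Li, B. (2024). Spectral regularized kernel two-sample tests. *Ann. Statist.*, **52**, 1076–1101.

[11] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

[12] Kolar, M., Lafferty, J. and Wasserman, L. (2011). Union support recovery in multi-task learning. *J. Mach. Learn. Res.*, **12**, 2415–2435.

[13] Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, **2015**, 12991–13008.

[14] Kosov, E. D. (2018). Fractional smoothness of images of logarithmically concave measures under polynomials. *J. Math. Anal. Appl.*, **462**, 390–406. Numbering as in arXiv:1605.00162.

[15] Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. *Ann. Statist.*, **48**, 1815–1847.

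[16] Liu, W., Yu, X., Zhong, W. and Li, R. (2024). Projection test for mean vector in high dimensions. *J. Amer. Statist. Assoc.*, **119**, 744–756.

[17] Oda, R. (2020). Consistent variable selection criteria in multivariate linear regression even when dimension exceeds sample size. *Hiroshima Math. J.*, **50**, 339–374.

[18] Oda, R. and Yanagihara, H. (2020). A fast and consistent variable selection method for high-dimensional multivariate linear regression with a large number of explanatory variables. *Electron. J. Stat.*, **14**, 1386–1412.

[19] Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.*, **164**, 60–72.

[20] Sekino, T., Oda, R. and Wakaki, H. (2025). Group exponential penalized estimation in high-dimensional multivariate linear regression. Preprint, Hiroshima University.

[21] Tropp, J. A., Yurtsever, A., Udell, M. and Cevher, V. (2017). Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.*, **38**, 1454–1485.

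[22] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Cambridge.

[23] Wang, P. (2026). When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.
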